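# The minimal size of the second layer of a perceptron that sorts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-layered perceptron with the hard-limiting response function that sorts $n$ real numbers needs $\frac12n(n-1)$ units in its first layer. We ask how many units it needs in its second layer, when the number and sizes of the later layers are free. Equivalently, we ask how few output bits of a two-layered perceptron can determine the order of the inputs. The known constructions use order $n^2$. We show that if the first layer has its minimal size, the answer lies between $\Omega(n^{3/2})$ and $O(n^{3/2}\log^{3/2}n)$. If the size of the first layer is unrestricted, the answer is $\Theta(n\log n)$, within a constant factor of the counting bound. For large $n$, therefore, the first two layers cannot both be minimal.

*Keywords:* multi-layered perceptrons, minimal number of units, sorting, anti-concentration

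## 1 Introduction

The depth of a feedforward network can depend on the form in which it must give its answer. Zwietering, Aarts & Wessels [14] showed this for sorting real numbers with hard-limiting units. Producing the sorting permutation (ABSSORT) takes three layers, whereas producing the successor of each number (RELSORT) takes two. Both of their networks begin with the $N=\frac12n(n-1)$ pairwise comparisons, and they point out that no smaller first layer is possible. Both have about $n^2$ units in the second layer.

This paper asks how small the second layer can be. Counting shows that $\log_2n!$ units are necessary, and copying the comparisons shows that $N$ are sufficient. We know of no better earlier bounds. The answer turns out to depend on the first layer.

- With the minimal first layer, $O(n^{3/2}\log^{3/2}n)$ units suffice (Theorem 1) and $\Omega(n^{3/2})$ are necessary (Theorem 2). The lower bound holds for a first layer of any size whose units read at most two inputs each.
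- With an unrestricted first layer, the minimum is $\Theta(n\log n)$ (Theorem 3).

The networks are correct on all real inputs, including ties. The lower bounds hold for every depth and all real weights. The upper bounds produce a code for the permutation in two layers, and two further layers, one of them large, turn this code into the output of ABSSORT.

Other work on sorting by neural networks uses different models. Siu, Bruck, Kailath & Hofmeister [12] study the depth of threshold circuits on binary-coded numbers. Dutta, Safran & Valiant [4] sort bounded, separated inputs with a ReLU network of quadratic width. Geometrically, Theorems 1 and 2 say that $N^{3/4+o(1)}$ hyperplanes are necessary and sufficient to separate the vertices of the $N$-dimensional linear ordering polytope. By contrast, the $N$-dimensional cube needs $N^{1-o(1)}$ hyperplanes even to separate adjacent vertices [13].

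Theorem 1 combines random measurements, as in one-bit compressed sensing [10], with a decomposition that Fernandez de la Vega [6] used for random tournaments. Theorem 2 rests on an analogue for permutations of the noise stability theorem of Peres [9]. For this we prove a Littlewood–Offord inequality for weighted inversion counts. The recent inequalities for random permutations in [1, 3, 7] concern linear permutation statistics instead. Theorem 3 uses the classical completeness of hemispheres [11], and it skips empty distance scales in the spirit of metric compression [8].

Section 2 states the problem. Sections 3.1, 3.2 and 3.3 prove the three theorems, and Section 4 discusses what remains open.

## 2 Preliminaries

We use the model of [14]. A unit computes $\theta(\sum_iw_iy_i+b)$, where the weights and bias are real, and $\theta(\lambda)$ is $1$ for $\lambda\ge0$ and $0$ otherwise. The first layer reads $x\in\mathbb R^n$, and each later layer reads only the preceding one. The output layer is counted, so a two-layered perceptron (2-LP) has one hidden layer.

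Let $\pi_x$ be the permutation with $x_{\pi_x(1)}\le\dots\le x_{\pi_x(n)}$, equal numbers being listed by increasing index. We call the indices $1,\dots,n$ *elements*. For $a<b$, let $\chi_{ab}(\pi)$ be $1$ if $a$ precedes $b$ in $\pi$, and $-1$ otherwise. Then $\chi(\pi)\in\{\pm1\}^N$ and
$$\chi_{ab}(\pi_x)=2\theta(x_b-x_a)-1 .$$

**Formulation 1 (ABSSORT)** Given $x$, produce the permutation matrix of $\pi_x$.

**Formulation 2 (CODESORT)** Given $x$, produce a binary word $g(x)$ from which $\pi_x$ can be recovered. That is, $g(x)=g(x')$ must imply $\pi_x=\pi_{x'}$.

Throughout, $n$ is sufficiently large, and $c,C,c_1,C_1,\dots$ are positive absolute constants. The values of $c$ and $C$ may change between occurrences. The Hoeffding, Efron–Stein and Paley–Zygmund inequalities and the bound on Gaussian maxima are used in their standard forms; see [2].

The following lemma reduces our question to the number of outputs of a 2-LP for CODESORT. Part (iii) contains the bound on the first layer stated in [14].

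**Lemma 1**

(i) *If a perceptron solves ABSSORT, then its first two layers solve CODESORT, and every layer has at least $\log_2n!$ units.*

(ii) *A 2-LP with $m$ outputs that solves CODESORT can be extended to a four-layered perceptron that solves ABSSORT. It can also be extended to a deeper one whose further hidden layers have at most $m+n\lceil\log_2n\rceil+1$ units each.*

(iii) *A 2-LP that solves CODESORT has at least $N$ hidden units. If it has exactly $N$, each of them has two nonzero weights.*

**Proof**
(i) The output of any layer determines the final output, and hence $\pi_x$.

(ii) One unit can test whether a word equals a given word. Let the third layer test for every word that occurs, and let each output be a disjunction of these tests. For the deeper network, copy the word from layer to layer and perform one test per layer. Accumulate the binary digits of $\pi_x(1)-1,\dots,\pi_x(n)-1$ by disjunctions. Each final output is a conjunction of such digits and their negations.

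(iii) Suppose the hyperplane $x_a=x_b$ is not the boundary of any hidden unit. Then it contains a point near which all hidden units are constant, although $\pi_x$ is not. So each of these $N$ hyperplanes is the boundary of a hidden unit. ∎

## 3 Main Results

### 3.1 A subquadratic second layer behind the comparisons

We take the $N$ comparisons as the hidden layer, so an output unit can be any threshold function of $\chi(\pi_x)$. The outputs will quantize random linear measurements of $\chi$. Nearby permutations need few measurements with a fine step, and distant ones need many with a coarse step. The next lemma shows that when there are many measurements, most of them lie in a short range.

**Lemma 2** *If $g_1,\dots,g_R$ are independent standard Gaussian vectors in $\mathbb R^N$, then*
$$\mathbb E\max_\pi\sum_{r=1}^R|\langle g_r,\chi(\pi)\rangle|\le C_0\,n\sqrt{R(R+n)},$$
*where $C_0\ge1$ is an absolute constant.*

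**Proof**
Give the element in position $p$ the label $(p-1)/n$. Let $\chi^\ell(\pi)$ agree with $\chi(\pi)$ on the pairs whose labels first differ in the $\ell$th binary digit, and be zero elsewhere. Then $\chi=\sum_{\ell\ge1}\chi^\ell$.

The vector $\chi^\ell$ is determined by the first $\ell$ digits of the labels, so it takes at most $2^{\ell n}$ values. It has at most $2^{1-\ell}n^2$ nonzero coordinates. Hence $\max_\pi\sum_r|\langle g_r,\chi^\ell(\pi)\rangle|$ is a maximum of at most $2^{R+\ell n}$ centred Gaussian variables $\langle\sum_r\pm g_r,\chi^\ell(\pi)\rangle$, each of variance at most $2^{1-\ell}Rn^2$.

The expected maximum of $M$ centred Gaussian variables of variance at most $v$ is at most $\sqrt{2v\ln M}$. This gives the bound $2^{1-\ell/2}n\sqrt{R(R+\ell n)}$, which we sum over $\ell$. ∎

Fix a power of two $k\le N$. Call $\pi$ and $\pi'$ *$k$-distant* if $v=\chi(\pi)-\chi(\pi')$ has at least $k$ and fewer than $2k$ nonzero coordinates. The number of such difference vectors is at most
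$$\min\{(2N+1)^{2k},\,n!^2\}\le n^{4\min(k,n)}.$$
Put
$$R=\lceil300\min(k,n)\ln n\rceil,\qquad B=4C_0\,n\sqrt{1+n/R},$$
and draw $g_1,\dots,g_R$ as in Lemma 2.

Since $\|v\|_2\ge2\sqrt k$, we have $\mathbb P(|\langle g_r,v\rangle|<\sqrt k)<0.4$. By Hoeffding's inequality, this event occurs for at least half of the indices $r$ with probability at most $e^{-R/50}$. A union bound shows that, with probability at least $1-n^{-2}$, every $v$ satisfies $|\langle g_r,v\rangle|\ge\sqrt k$ for more than half of the indices.

By Lemma 2 and Markov's inequality, with probability at least $\frac12$ every $\pi$ satisfies $|\langle g_r,\chi(\pi)\rangle|\le B$ for at least half of the indices. Fix vectors with both properties and introduce the output units
$$\theta\big(\langle g_r,\chi\rangle-j\sqrt k\big),\qquad 1\le r\le R,\quad j\in\mathbb Z,\quad |j|\sqrt k\le B+\sqrt k .$$
If $\pi$ and $\pi'$ are $k$-distant, some index $r$ satisfies both inequalities. One of the units for that $r$ then separates $\pi$ from $\pi'$.

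As $\sqrt k\le B$, the number of these units is $O(RB/\sqrt k)=O\big(n\sqrt{R(R+n)/k}\big)$. This is
$$O\big(n^{3/2}\log^{1/2}n+n\sqrt k\log n\big)\ \text{ for }k\le n,\qquad O\big(n^2k^{-1/2}\log n\big)\ \text{ for }k>n.$$
Any two distinct permutations are $k$-distant for some $k$. Summing over the powers of two gives our first result.

**Theorem 1** *CODESORT can be solved by a 2-LP whose hidden layer consists of the $N$ comparisons and which has $O(n^{3/2}\log^{3/2}n)$ outputs.*

### 3.2 No second layer of size $o(n^{3/2})$ behind the comparisons

We show that a threshold function of the comparisons carries only $O(n^{-1/2})$ bits of information about the order within neighbouring pairs.

Let $w$ be a real antisymmetric matrix and let $\pi$ be a uniformly random permutation. Put
$$f(\pi)=\sum_{a<b}w_{ab}\chi_{ab}(\pi)=\sum_{p<q}w_{\pi(p)\pi(q)} .$$

**Lemma 3** *Let $V=\sum_{a<b}\sin^2w_{ab}$ and $\varphi=\mathbb E\,e^{if}$. Then $|\varphi|\le C(1+V)^{-3/5}$.*

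**Proof**
Write $V_a=\sum_z\sin^2w_{az}$, so that $\sum_aV_a=2V$. Generate $\pi$ by sorting the numbers $\varepsilon_zt_z$, where the signs $\varepsilon_z$ and the times $t_z\in[0,1]$ are independent and uniform. The order of two elements is decided by the sign of the later one. Hence
$$f=\sum_z\varepsilon_zc_z,\qquad c_z=\sum_{a:\,t_a<t_z}w_{az}.$$
Averaging over the signs gives
$$|\varphi|\le\mathbb E\prod_z|\cos c_z|\le\mathbb E\,e^{-Y/2},\qquad Y=\sum_z\sin^2c_z. \tag{1}$$

*Step 1: $|\varphi|^3\le150/V_a^2$ for every $a$.* Fix the times other than $t_a$, and let $Y(t)$ be the value of $\sum_{z\ne a}\sin^2c_z$ when $t_a=t$. If $t<t_z<t'$, the two values of $c_z$ differ by $w_{az}$. Since $\sin^2(u-u')\le2\sin^2u+2\sin^2u'$,
$$Y(t)+Y(t')\ge\tfrac12\sum_{z\ne a:\ t<t_z<t'}\sin^2w_{az}.$$
Take three independent copies of $t_a$, and let $I$ be the interval they span. Its length $u$ has density $6u(1-u)$. We apply (1) and Jensen's inequality, and then average over the other times, using $1-e^{-v/4}\ge v/5$ on $[0,1]$:
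$$|\varphi|^3\le\mathbb E\exp\Big(-\tfrac14\sum_{z\ne a:\ t_z\in I}\sin^2w_{az}\Big)\le\int_0^16u\,e^{-uV_a/5}\,du\le\frac{150}{V_a^2}.$$

*Step 2: $|\varphi|\le1-c_0$ whenever $V\ge1$.* By Step 1 we may assume that all $V_a\le35$. Given $t_z=t$,
$$|\mathbb E\,e^{2ic_z}|=\prod_a\big(1-4t(1-t)\sin^2w_{az}\big)^{1/2}\le e^{-2t(1-t)V_z}.$$
Hence $\mathbb E\sin^2c_z\ge cV_z$ and $\mathbb EY\ge cV$.

Let $Y^{(a)}$ arise from $Y$ by resampling $t_a$. For $z\ne a$, this changes $|\sin c_z|$ by at most $|\sin w_{az}|$. It therefore changes the Euclidean norm of $(\sin c_z)_{z\ne a}$ by at most $\sqrt{V_a}$, and so
$$Y-Y^{(a)}\le\sin^2c_a+2\sqrt{YV_a}.$$
The Efron–Stein inequality gives
$$\operatorname{Var}Y\le\sum_a\mathbb E\,(Y-Y^{(a)})_+^2\le(2+16V)\,\mathbb EY\le C(\mathbb EY)^2 .$$
By the Paley–Zygmund inequality, $\mathbb P(Y\ge\frac12\mathbb EY)\ge c$. The claim follows from (1).

*Step 3.* We may assume that $V$ is large and, by Step 1, that all $V_a\le V^{0.9}$. For a set $U$ of elements, let $V(U)$ be the sum of $\sin^2w_{ab}$ over the pairs in $U$.

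Let $U'$ retain each element of $U$ independently with probability $p$. Then $V(U')$ has mean $p^2V(U)$. Only intersecting pairs are correlated, so its variance is at most $2p^2V^{0.9}V(U)$. By Chebyshev's inequality,
$$\mathbb P\big(V(U')<\tfrac12p^2V(U)\big)\le\frac{8V^{0.9}}{p^2V(U)}. \tag{2}$$
Let $K=\lfloor V^{0.01}\rfloor$. Applying (2) to a random partition into $K$ classes, and using $8K^3V^{-0.1}<1$, we find disjoint sets $U_1,\dots,U_K$ with $V(U_j)\ge V/(2K^2)$. Fix these sets.

Now generate $\pi$ by assigning the elements independently and uniformly to consecutive segments $S_1,\dots,S_K$, and ordering each segment at random. Given the assignment, $f$ is a constant plus independent contributions of the segments. Step 2 applies to the contribution of $S_j$ whenever $V(U_j\cap S_j)\ge1$. These $K$ events are independent, and by (2) each has probability at least $\frac12$. Thus $|\varphi|\le(1-c_0/2)^K\le CV^{-3/5}$. ∎

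For $\lambda>0$ define
$$\Psi(\lambda)=\sum_{a<b}\min(1,w_{ab}^2/\lambda^2).$$

**Lemma 4** *For all $t\in\mathbb R$ and $\lambda>0$, we have $\mathbb P(|f-t|\le\lambda)\le C\Psi(\lambda)^{-1/2}$. Consequently,*
$$\mathbb E\,e^{-|f-t|/\lambda}\le C\Psi(\lambda)^{-1/2}. \tag{3}$$

**Proof**
Scale so that $\lambda=1$, and write $\Psi=\Psi(1)$. Esseen's inequality [5] bounds the probability by $C\int_{-1}^1|\mathbb E\,e^{i\tau f}|\,d\tau$. Put $V(\tau)=\sum_e\sin^2(\tau w_e)$, where $e$ runs over the pairs with $w_e\ne0$. By Lemma 3,
$$|\mathbb E\,e^{i\tau f}|\le C(1+V(\tau))^{-3/5}\le C\int_0^\infty u^{-2/5}e^{-u}e^{-uV(\tau)}\,du .$$
Let $p_e=\min(1,w_e^2)/\Psi$. By convexity,
$$e^{-uV(\tau)}\le\sum_ep_e\exp\big(-u\sin^2(\tau w_e)/p_e\big).$$
For $A>0$ and $w\neq0$ we have $\int_{-1}^1e^{-A\sin^2(\tau w)}d\tau\le C(A\min(1,w^2))^{-1/2}$. This follows from $|\sin y|\ge2|y|/\pi$ on $[-\pi/2,\pi/2]$ and periodicity. Hence $\int_{-1}^1e^{-uV(\tau)}d\tau\le C(u\Psi)^{-1/2}$.

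Since $\int_0^\infty u^{-9/10}e^{-u}du$ is finite, the first claim follows. Summing it over consecutive intervals of length $\lambda$ gives (3). ∎

Let $\Gamma$ be the sequence of unordered pairs $\{\pi(2i-1),\pi(2i)\}$, $1\le i\le\lfloor n/2\rfloor$. We write $H$ for entropy in bits.

**Lemma 5** *For every $w$ and $t$, the bit $F=\theta(f(\pi)-t)$ satisfies $H(F\mid\Gamma)\le Cn^{-1/2}$.*

**Proof**
Lowering $t$ slightly and then perturbing $w$ does not change $F$, so we may assume that all $w_{ab}$ with $a\ne b$ are nonzero.

Given $\Gamma$, we have $f=G+X$. Here $G$ is a constant, and $X$ is the sum of the weights of the pairs in $\Gamma$ with independent uniform signs. Let $\sigma^2$ be the sum of the squares of these weights, and put $y=|G-t|/\sigma$.

By Hoeffding's inequality, one of the two values of $F$ has conditional probability at most $e^{-y^2/2}$. The binary entropy of $p$ is at most $2\sqrt p$, so the entropy of $F$ for this $\Gamma$ is at most $2e^{-y^2/4}\le2e^{1-y}$. On the other hand, Jensen's inequality gives $\mathbb E(e^{-|f-t|/\sigma}\mid\Gamma)\ge e^{-y-1}$. Therefore
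$$H(F\mid\Gamma)\le2e^2\,\mathbb E\,e^{-|f-t|/\sigma}.$$

Let $J=\lceil\frac12\log_2n\rceil$, and choose $\lambda_0<\dots<\lambda_J$ with $\Psi(\lambda_j)=2^{-j}n$. Then
$$\mathbb E\,e^{-|f-t|/\sigma}\le\mathbb E\,e^{-|f-t|/\lambda_0}+\sum_{j=1}^J\mathbb E\big(1_{\sigma>\lambda_{j-1}}e^{-|f-t|/\lambda_j}\big)+\mathbb P(\sigma>\lambda_J). \tag{4}$$
The first term is $O(n^{-1/2})$ by (3). For the others, let $A_{ab}$ be the event that $a$ and $b$ are adjacent in $\pi$. It has probability $2/n$, and
$$1_{\sigma>\lambda}\le\sum_{a<b}\min(1,w_{ab}^2/\lambda^2)\,1_{A_{ab}}. \tag{5}$$
So the last term of (4) is at most $2\Psi(\lambda_J)/n=O(n^{-1/2})$.

Fix $j$, and evaluate all truncated sums at $\lambda_j$. Condition on $A_{ab}$ and on the order of $a$ and $b$. Then $f$ is a constant plus a statistic of the same kind on $n-1$ elements, in which $a$ and $b$ are merged into one element with weights $w_{az}+w_{bz}$. Let $\Psi^{ab}$ be its truncated sum, and let $\Psi_b=\sum_z\min(1,w_{bz}^2/\lambda_j^2)$. Since
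$$\min(1,u^2)\le2\min(1,(u+u')^2)+2\min(1,u'^2),$$
we have $\Psi\le2\Psi^{ab}+3\Psi_b$, and likewise with $a$ in place of $b$.

At most 11 elements have $\Psi_b>\Psi/6$. Hence $\Psi^{ab}\ge\Psi/4$ for all but at most 55 pairs. By (5), and by (3) applied to the merged statistics, the $j$th summand in (4) is at most
$$\frac2n\Big(C\,\Psi(\lambda_{j-1})\Psi(\lambda_j)^{-1/2}+55\Big)=O\big(2^{-j/2}n^{-1/2}+n^{-1}\big).$$
The sum over $j$ is $O(n^{-1/2})$. ∎

Now consider a 2-LP for CODESORT with $m$ outputs, in which every hidden unit has at most two nonzero weights. For all but finitely many $y\in\mathbb R$, each hidden unit is either constant near $(y,\dots,y)$ or has a boundary of the form $x_a=x_b$. Fix such a $y$ and a small $\delta>0$, and present the inputs $x_a=y+\delta\pi^{-1}(a)$.

On these inputs the outputs $F_1,\dots,F_m$ have the form treated in Lemma 5, and together they determine $\pi$. Thus
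$$\lfloor n/2\rfloor=H(\pi\mid\Gamma)\le\sum_{i=1}^mH(F_i\mid\Gamma)\le Cmn^{-1/2}.$$
Together with Lemma 1(iii), this yields the lower bound.

**Theorem 2** *A 2-LP that solves CODESORT has $\Omega(n^{3/2})$ outputs if each of its hidden units has at most two nonzero weights. In particular, this holds if it has the minimal number $N$ of hidden units.*

### 3.3 A second layer of size $O(n\log n)$

We now allow any finite hidden layer. We describe the input by one *view* for each distance scale. A view with $k$ active elements contains $O(k\log n)$ bits of information, and we store it in outputs that belong to these $k$ elements. Each element is active in a bounded number of views. The difficulty is that everything we store must be approximable by a weighted sum of hidden units, uniformly over inputs whose distances have arbitrarily large ratios.

Let $\Omega$ be the set of inputs with distinct coordinates; ties are treated at the end. For a pair $e=\{a,b\}$ with $a<b$, put $d_e=x_b-x_a$. Let $\mathcal A$ be the uniform closure on $\Omega$ of the span of the functions $\operatorname{sgn}\ell(x)$, where $\ell$ is a linear form.

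Call a function on $\Omega$ *$e$-continuous* if it converges along every sequence along which all ratios $d_f/d_e$ converge in the circle $\mathbb R\cup\{\infty\}$. Here and below, $f$ denotes a pair.

**Lemma 6** *If $u$ is $e$-continuous, then $\operatorname{sgn}(d_e)\,u\in\mathcal A$.*

**Proof**
We first recall why an odd continuous function on a unit sphere is a uniform limit of linear combinations of the functions $v\mapsto\operatorname{sgn}\langle g,v\rangle$. Let $g$ be a standard Gaussian vector, let $v,v'$ be unit vectors, and let $He_k$ be the Hermite polynomial of odd degree $k$. Then
$$\mathbb E\big(He_k(\langle g,v'\rangle)\operatorname{sgn}\langle g,v\rangle\big)=\gamma_k\langle v,v'\rangle^k,\qquad\gamma_k=\sqrt{2/\pi}\,He_{k-1}(0)\ne0.$$
The right-hand sides span the odd polynomials, which are dense in the odd continuous functions. To approximate the left-hand side, restrict $g$ to a large ball, divide the ball into small cells, and replace $g$ inside the sign by one point of its cell. The division causes errors only on cells that meet $v^\perp$, and their total volume tends to zero uniformly in $v$.

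Now $u$ extends to a continuous function of the ratios $(d_f/d_e)_{f\ne e}$ on a compact subset of $(\mathbb R\cup\{\infty\})^{N-1}$. By the Stone–Weierstrass theorem, it suffices to treat
$$u=\prod_{f\in A}\psi_f(d_f/d_e),$$
where $A$ is a possibly empty set of pairs other than $e$, and each $\psi_f$ is continuous with compact support in $\mathbb R$. Then $\operatorname{sgn}(d_e)u$ is an odd function of the direction of the vector $(d_e,(d_f)_{f\in A})$. It vanishes near every direction with $d_e=0$, so it is continuous on the sphere, and the first paragraph applies. ∎

Next we map all distance scales into a bounded range. Put $l_e=\log_n|d_e|$ and $\Lambda(u)=\min(1,\max(0,u))$.

**Lemma 7** *There are functions $h_e:\Omega\to[13,13N]$, called heights, such that $h_e$ is $e$-continuous and, for all pairs $e,f$,*
$$h_e-h_f\ \text{ and }\ l_e-l_f\ \text{ are equal, or both exceed }12,\text{ or both are below }-12. \tag{6}$$

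**Proof**
Sort the numbers $l_e$ as $l_{(1)}\le\dots\le l_{(N)}$. Put $\Delta_t=l_{(t)}-l_{(t-1)}$ and $\beta_t=\Lambda(13-\Delta_t)$. Define
$$h_{(1)}=13,\qquad h_{(t)}=\beta_t\,(h_{(t-1)}+\Delta_t)+(1-\beta_t)\,13t,$$
and give the pair of rank $t$ the height $h_{(t)}$. By induction, $h_{(t)}\le13t$. The increment $h_{(t)}-h_{(t-1)}$ is therefore at least $\min(\Delta_t,13)$, and it equals $\Delta_t$ if $\Delta_t\le12$. This proves (6), and it shows that equal lengths receive equal heights.

Along a sequence on which the ratios $d_f/d_e$ converge, the numbers $l_{(t)}-l_e$ converge in $[-\infty,\infty]$. Let $t_0$ be the first rank with a finite limit. Either $t_0=1$ or $\Delta_{t_0}\to\infty$, so eventually $h_{(t_0)}=13t_0$. By the recursion, $h_{(t)}$ converges for all ranks with a finite limit. The ranks with limit $0$ eventually include that of $e$, and their heights have a common limit. ∎

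Let $\rho_a=\min_{b<a}h_{\{a,b\}}$, with $\rho_1=\infty$. For each integer $s$ with $1\le s\le13N$, define
$$\mu_a^s=\Lambda(\rho_a-s+10),\qquad\alpha_a^s=\Lambda(11-|\rho_a-s|),$$
$$\omega_e^s=\operatorname{sgn}(d_e)\,\Lambda(2-2|h_e-s|)\,\mu_a^s\mu_b^s\qquad(e=\{a,b\}).$$
The vector $\omega^s\in[-1,1]^N$ is the *view* at scale $s$. It records the pairs of height close to $s$. It ignores every element that is very close, at this scale, to an element of smaller index. We call $a$ *active* at scale $s$ if $\alpha_a^s=1$.

**Lemma 8** *Let $x,x'\in\Omega$. Suppose that $\omega_e^s(x)\,\omega_e^s(x')>0$ whenever $|\omega_e^s(x)|=1$. Then $\pi_x=\pi_{x'}$.*

**Proof**
Primes refer to $x'$. Call a pair $e$ *visible* if $|\omega_e^s(x)|=1$ for some $s$. A visible pair has the same order in $x$ and $x'$, and it satisfies $|h_e'-h_e|<3/2$.

Let $a,b$ be neighbours in the order of $x$, with $\gamma=x_b-x_a>0$. Starting from $a$, move to an element of smaller index at distance less than $\gamma n^{-7}$ for as long as this is possible. We end at an element $a^*$ within distance $\gamma n^{-6}$ of $a$. Define $b^*$ in the same way, and let $e^*=\{a^*,b^*\}$.

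Neither walk crosses the gap between $a$ and $b$, so $\gamma\le x_{b^*}-x_{a^*}\le2\gamma$. By (6), both $\rho_{a^*}$ and $\rho_{b^*}$ are at least $h_{e^*}-8$. Taking for $s$ an integer nearest to $h_{e^*}$, we see that $e^*$ is visible.

We claim that the ends of any pair $e$ are joined by a path of visible pairs, each of length at most $2|d_e|$ in $x$. It suffices to prove this for neighbours $a,b$, and we use induction on $\gamma$. The gaps between $a^*$ and $a$, and between $b$ and $b^*$, are smaller than $\gamma/2$, so the induction hypothesis applies to them. The pair $e^*$ completes the path.

Such a path may be taken to have fewer than $n$ pairs. Let $f$ be the one that is longest in $x'$. Then $|d_e'|\le n|d_f'|$ and $|d_f|\le2|d_e|$, so (6) gives
$$h_e'\le h_f'+1<h_f+\tfrac52\le h_e+\tfrac72\qquad\text{for every pair }e.$$

Return to the neighbours $a,b$. If $a\ne a^*$, the pair $e=\{a,a^*\}$ has $h_e\le h_{e^*}-6$. Hence $h_e'<h_{e^*}-\frac52<h_{e^*}'-1$, and (6) gives $|x'_a-x'_{a^*}|\le|d'_{e^*}|/n$. The same bound holds for $b$ and $b^*$. Since $x'_{a^*}<x'_{b^*}$, it follows that $x'_a<x'_b$. As this holds for all neighbours, $\pi_x=\pi_{x'}$. ∎

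We now compress each view into a constant number of measurements per element.

**Lemma 9** *There are an absolute constant $q$ and vectors $\xi_{a,i}\in[-1,1]^N$, for $1\le a\le n$ and $1\le i\le q$, such that the functions*
$$y_{a,i}^s=\alpha_a^s\,\langle\xi_{a,i},\omega^s\rangle$$
*have the following property. If $x,x'\in\Omega$ and $\pi_x\ne\pi_{x'}$, then $|y_{a,i}^s(x)-y_{a,i}^s(x')|\ge n^{-5}$ for some $s,a,i$.*

**Proof**
For $k\ge1$, let $W_k$ consist of the zero vector and all views, of any input at any scale, with at most $k$ active elements.

*Step 1: for $0<\epsilon\le1$, the set $W_k$ has an $\epsilon$-net in the maximum norm of size at most $(n/\epsilon)^{C_1k}$.* Consider a nonzero view $\omega^s\in W_k$. Let $U$ be the set of ends of the pairs in its support.

If $\{a,b\}$ is in the support and $a<b$, then $s-10<\rho_b<s+1$, so $b$ is active. Moreover, an element $b$ cannot be joined in the support to two inactive elements $a<a'$. Otherwise (6) and the triangle inequality would give $s-10<\rho_{a'}\le h_{\{a,a'\}}<s+2$, making $a'$ active. Thus $|U|\le2k$.

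Choose a pair $e_0$ in the support, and rescale $x$ by a positive factor to a vector $X$ in which $e_0$ has length $n^{h_{e_0}-s}$. By (6), for $a<b$ in $U$,
$$\omega^s_{\{a,b\}}=\mu_a^s\mu_b^s\,\psi(X_b-X_a),\qquad\psi(u)=\operatorname{sgn}(u)\,\Lambda\big(2-2\big|\log_n|u|\big|\big).$$
The function $\psi$ is $2n$-Lipschitz and vanishes for $|u|\ge n$. We may therefore shorten to $n$ every longer gap between consecutive points $X_a$, $a\in U$, and translate these points into $[0,n^2]$. The view is then determined by $U$ and by at most $4k$ numbers in $[0,n^2]$, on which it depends with Lipschitz constant $O(n)$. This proves the bound.

*Step 2: the vectors $\xi_{a,i}$ can be chosen so that the following holds.*

$(*)$ Let $\delta\in\{1,n^{-4}\}$, let $K$ be a set of $k\ge1$ elements, and let $\omega,\omega'\in W_k$. For $a\in K$, let $v_a=\omega-\kappa_a\omega'$ with $\kappa_a\in[0,1]$. If $\|v_a\|_\infty\ge\delta$ for all $a\in K$, then $|\langle\xi_{a,i},v_a\rangle|\ge\delta/n$ for some $a\in K$ and $i\le q$.

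Choose the vectors independently and uniformly. Round $\omega$, $\omega'$ and the $\kappa_a$ to nets of radius $\epsilon=\delta n^{-4}$. By Step 1 there are at most $n^{C_2k}$ rounded configurations, including the choice of $K$. Rounding changes $v_a$ by at most $3\epsilon$ in the maximum norm. It therefore leaves a coordinate of absolute value at least $\delta/2$, and it changes each inner product by at most $\delta/n$.

For a fixed rounded configuration, the $qk$ inner products are independent. Each lies in $[-2\delta/n,2\delta/n]$ with probability at most $4/n\le n^{-1/2}$. For an integer $q\ge2C_2+4$, the total failure probability is thus at most $2\sum_{k\ge1}n^{-2k}<1$. This proves $(*)$.

*Step 3.* Let $\pi_x\ne\pi_{x'}$. By Lemma 8, there are $s$ and $e$ such that $\omega=\omega^s(x)$ and $\omega'=\omega^s(x')$ satisfy $|\omega_e|=1$ and $\omega_e\omega_e'\le0$. Let $K$ and $K'$ be the sets of active elements at scale $s$ for $x$ and $x'$. Note that $K\ne\emptyset$. There are three cases.

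- If $\|\omega'\|_\infty<n^{-3}$, apply $(*)$ to $K$ with $\delta=1$ and $v_a=\omega$. For the resulting $a$ and $i$, we get $|y^s_{a,i}(x)|\ge1/n$, while $|y^s_{a,i}(x')|\le Nn^{-3}\le1/(2n)$.
- If $|K|\ge|K'|$, apply $(*)$ to $K$ with $\delta=1$ and $v_a=\omega-\alpha_a^s(x')\omega'$. Coordinate $e$ of $v_a$ has absolute value at least $1$.
- Otherwise, apply $(*)$ to $K'$ with $\delta=n^{-4}$ and $v_a=\omega'-\alpha_a^s(x)\omega$. We have $\|v_a\|_\infty\ge\frac12n^{-3}$. If $\alpha_a^s(x)\ge\frac12n^{-3}$, this follows from coordinate $e$, and otherwise it follows from $\|\omega'\|_\infty\ge n^{-3}$.

In the last two cases, $\langle\xi_{a,i},v_a\rangle=\pm(y^s_{a,i}(x)-y^s_{a,i}(x'))$. So each case gives a difference of at least $n^{-5}$. ∎

**Lemma 10** *If $\phi:\mathbb R\to\mathbb R$ is odd and continuous, then $\phi(y_{a,i}^s)\in\mathcal A$.*

**Proof**
Write $y=y^s_{a,i}$ and $\omega=\omega^s$. Since $\phi(0)=0$ and $|y|\le\sqrt N\|\omega\|_2$, the function $\phi(y)$ is the uniform limit, as $\epsilon\downarrow0$, of
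$$\frac{\|\omega\|_2^2\,\phi(y)}{\epsilon+\|\omega\|_2^2}=\sum_e\operatorname{sgn}(d_e)\,u_e,\qquad u_e=\frac{\omega_e^2\,\phi(\operatorname{sgn}(d_e)\,y)}{\epsilon+\|\omega\|_2^2}.$$
By Lemma 6, it suffices to show that $u_e$ is $e$-continuous.

Take a sequence along which the ratios $d_f/d_e$ converge. By Lemma 7, $h_e$ tends to a limit $h$. If $|h-s|\ge1$, then $\omega_e\to0$, and so $u_e\to0$.

If $|h-s|<1$, then (6) shows that every height $h_f$, truncated to $[s-11,s+11]$, converges. The numbers $\mu_b^s$, $\alpha_a^s$ and $|\omega_f|$ are continuous functions of these truncated heights. The sign of $d_f/d_e$ is eventually constant unless this ratio tends to $0$ or $\infty$, and in that case eventually $\omega_f=0$. Hence $\alpha_a^s$ and the vector $\operatorname{sgn}(d_e)\,\omega$ converge, and so does $u_e$. ∎

It remains to turn the measurements into bits. Put $\eta=\frac12n^{-5}$. For $1\le j\le N/\eta$, let $\phi_j$ be the odd function given for $u\ge0$ by
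$$\phi_j(u)=\Lambda(u/\eta-j+1)\,\Lambda(j+2-u/\eta).$$
It equals $1$ on $[j\eta,(j+1)\eta]$, and for $u\ge 0$ it vanishes outside $((j-1)\eta,(j+2)\eta)$.

Divide the index pairs $(s,j)$ into 66 classes according to $s\bmod22$ and $j\bmod3$. Since $y^s_{a,i}=0$ unless $|\rho_a-s|<11$, at most one of the values $\phi_j(y^s_{a,i}(x))$ in a class is nonzero, for fixed $a$, $i$ and $x$.

There are polynomially many index pairs. We can therefore assign to them distinct nonempty sets $T(s,j)\subseteq\{1,\dots,L\}$ of equal size, with $L=O(\log n)$. For every $a$ and $i$, every class, every $r\le L$ and both signs, form
$$\Phi=\pm\sum_{(s,j)\text{ in the class},\ r\in T(s,j)}\phi_j(y_{a,i}^s). \tag{7}$$
These are $132\,qnL=O(n\log n)$ functions. By Lemma 10, all of them lie in $\mathcal A$.

Let $x,x'\in\Omega$ have $\pi_x\ne\pi_{x'}$. We claim that one of the functions (7) equals $1$ at one of these inputs and is at most $0$ at the other. By Lemma 9, some $y=y^s_{a,i}$ satisfies $|y(x)-y(x')|\ge2\eta$. We may assume $|y(x)|\ge|y(x')|$ and, since both signs are available, $y(x)>0$. Then $j=\lfloor y(x)/\eta\rfloor\ge1$ satisfies $\phi_j(y(x))=1$ and $\phi_j(y(x'))\le0$.

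If another index pair $(s',j')$ of the same class has a nonzero term at $x'$, choose $r\in T(s,j)\setminus T(s',j')$. Otherwise, choose any $r\in T(s,j)$. The corresponding function (7) proves the claim.

Approximate each $\Phi$ within $\frac14$ by a linear combination $\tilde\Phi$ of signs of nonzero linear forms. Choose a vector $p$ with $p_1<\dots<p_n$ on which none of these finitely many forms vanishes, and orient every form $\ell$ so that $\ell(p)>0$. Take the units $\theta(\ell(x))$ as the hidden layer. Take the units $\theta(\tilde\Phi-\frac12)$ as outputs, with $\operatorname{sgn}\ell$ replaced by $2\theta(\ell)-1$.

By the claim, this 2-LP distinguishes any two inputs in $\Omega$ that have different orders and on which no form vanishes. For an arbitrary $x\in\mathbb R^n$ and small $t>0$, the input $x+tp$ is of this kind. It has the same hidden outputs as $x$, and $\pi_{x+tp}=\pi_x$. So the network solves CODESORT on all of $\mathbb R^n$. Since at least $\log_2n!$ outputs are needed, we have established the following.

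**Theorem 3** *If the hidden layer is unrestricted, the minimal number of outputs of a 2-LP that solves CODESORT is $\Theta(n\log n)$.*

Lemma 1 translates the three theorems back to ABSSORT.

**Corollary 1** *Consider the perceptrons of arbitrary depth that solve ABSSORT.*

(i) *Among those with a minimal first layer, the minimal size of the second layer lies between $\Omega(n^{3/2})$ and $O(n^{3/2}\log^{3/2}n)$.*

(ii) *Among all of them, the minimal size of the second layer is $\Theta(n\log n)$. There is one in which every hidden layer except the first has $O(n\log n)$ units.*

*Both upper bounds on the second layer can be attained with four layers.*

## 4 Concluding Remarks

We determined the minimal size of the second layer of a sorting perceptron up to a constant factor. For a minimal first layer, we determined it up to a factor $\log^{3/2}n$. The two answers differ by a factor of order at least $\sqrt n/\log n$. So first-layer hyperplanes that bound none of the $n!$ regions to be distinguished can reduce the second layer by a power of $n$.

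The outputs in Theorem 1 depend only on $\pi_x$. They define a formulation of sorting with a unique answer, as required in [14], that takes two layers and $n^{3/2+o(1)}$ output units, compared with $n^2$ for RELSORT. The word produced in Theorem 3 determines $\pi_x$, but it may also depend on the distances between the inputs. We do not know whether $O(n\log n)$ outputs suffice when the word must depend on $\pi_x$ alone.

Three further questions remain. The first is the logarithmic gap between Theorems 1 and 2. The second is the size of the hidden layer in Theorem 3, for which our proof gives no explicit bound; Theorem 2 does not exclude a polynomial size. The third is the minimal second layer of a perceptron that solves ABSSORT in exactly three layers. Our lower bounds apply to that case, but our constructions use a fourth layer.
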